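\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\mc}{\mathcal}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fin}{\hfill$\square$}

\title{\LARGE\bf Coupling Thresholds and Sharp Energy Bounds\\ for Clustered Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear network of stable, controllable clusters is known to be controllable with an energy that depends only on the clusters and on their coupling, provided that every boundary node is actuated. This paper determines how far that proviso can be relaxed. Suppose that every cluster is at distance at least $\delta$ from uncontrollability, with $0<\delta\le1$, and that the coupling received by the unactuated nodes has spectral norm at most $\kappa$. We show that (i) the network is controllable if $\kappa<\delta$, and may be uncontrollable if $\kappa=\delta$; (ii) for $\kappa<\delta$ and $\eta=\sqrt{\delta^2-\kappa^2}$, the largest control energy among networks of spectral norm at most $3$ is $\exp(2/\eta)$ in the undirected case and $\exp(1/\eta^2)$ in the directed case, up to factors polynomial in $1/\eta$, once the horizon exceeds a constant times $\eta^{-2}$; and (iii) for fixed $\delta\le1/16$ and $\kappa\to\delta$, exponents of these orders already occur in stable networks of three-node paths. The upper bounds do not depend on the number, size, interconnection pattern, or stability of the clusters. We also find the exact tradeoff between the number of control nodes of an undirected cluster of given norm and the coupling that it tolerates.
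\end{abstract}

\section{Introduction}
Many large networks are assembled from small parts that interact weakly. When each part can be steered with moderate effort, one hopes that the same is true of the whole, however many parts there are. Pasqualetti, Zampieri, and Bullo \cite{PZB} proved a statement of this kind. Their decoupled control law cancels the interactions among clusters, and its energy is bounded in terms of the cluster Gramians and the coupling strength.

Cancellation requires an actuator at every boundary node, that is, at every node that receives an edge from another cluster, no matter how weak the edge is. If the coupling is weak but widespread, then every node must be actuated. We ask how much coupling can be left uncancelled, and at what price in energy. For both undirected and directed networks we determine the worst-case price, including the constant in its exponent.

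\noindent\textbf{Related work}
Besides the decoupled law, \cite{PZB} contains a limitation: for symmetric networks of spectral radius at most $\mu<1$, the worst-case energy is at least exponential in the number of nodes per control node. Later work refined this limitation through eigenvalue clustering \cite{O} and centrality \cite{BBZ}; see \cite{BPZ} for a survey. Local approximations of the Gramian are studied in \cite{DNM}. We know of no result in this literature that identifies the energy cost of leaving boundary nodes unactuated.

We describe a cluster by its distance to uncontrollability $d$, a notion due to Paige \cite{P} and Eising \cite{E}; see \cite{BFGP} for a network version. Tsiamis and Pappas \cite[Theorem 5]{TP} bound the energy by a polynomial in $1/d$ raised to the controllability index, which must be estimated separately. Bounds that do not involve the dimension can be extracted from operator theory. The Hautus test characterizes exact controllability of bounded operators \cite{T,RW}. The corona estimate of Treil and Wick \cite[Theorem 0.6]{TW}, applied to the Hautus pencil of a stable system, gives energy $\exp(O(d^{-2}))$. For symmetric systems, the resolvent method of Burq and Zworski \cite{BZ} and Miller \cite[Theorem 5.1]{M}, followed by a Taylor expansion, gives $\exp(O(d^{-1}))$.

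We therefore do not claim as new the mere existence of a size-independent bound. Applied to a clustered network, however, these results only use that the coupling lowers the distance to uncontrollability by at most $\kappa$. They give exponents of order $(\delta-\kappa)^{-1}$ for undirected networks and $(\delta-\kappa)^{-2}$ for directed ones. We show that, for fixed $\delta$, the true orders are the square roots of these. Our proofs borrow the time cutoff of \cite{BZ,M}, and the Gaussian identities of the Bargmann space \cite{B}, which are also the model case of H\"ormander's $L^2$ method \cite{H}. The main new observation is that, in these averages, the coupling is orthogonal to the residual of the Hautus test, so that their squares add.

\noindent\textbf{Paper contributions}
We make three contributions. First, we show that the distance of a cluster to uncontrollability is exactly the coupling strength at which networks of its copies can lose controllability. Below the threshold, for $\delta\le1$, networks of norm at most $3$, and horizons $T\ge153/(\delta^2-\kappa^2)$, we prove that the logarithm of the largest energy equals
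\[
\frac{2}{\sqrt{\delta^2-\kappa^2}}\ \ \text{(undirected)},\qquad
\frac{1}{\delta^2-\kappa^2}\ \ \text{(directed)},
\]
up to an additive logarithmic term (Section \ref{sec:energy}). The upper bounds cover unstable clusters, which are excluded from the analysis of the decoupled law in \cite{PZB}.

Second, we determine the largest coupling that an undirected cluster with a given norm and number of control nodes can tolerate (Section \ref{sec:nodes}). It follows that suitable clusters attain the limitation of \cite{PZB}, up to a constant factor in the exponent, under every symmetric coupling whose norm is at most a small constant times the fraction of control nodes.

Third, we construct stable networks of three-node clusters whose energy exponents have the worst-case orders near the threshold (Section \ref{sec:three}). The blow-up is thus a collective effect, and it cannot be avoided by requiring small clusters with well-conditioned Gramians.

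Our results concern the minimum-energy input, and we do not propose a new distributed law. They are optimal in the worst case for given $\delta$ and $\kappa$. For particular clusters with $\kappa=0$, the bound of \cite{PZB} can be much smaller.

\noindent\textbf{Notation}
We write $\|\cdot\|$ for the Euclidean norm and for the spectral norm, $e_j$ for the canonical vectors, $^\tp$ for the transpose, and $^*$ for the conjugate transpose. For a measure $\nu$ on $\C$, the norm and inner product of $L^2(\nu;\C^n)$ are $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$. We abbreviate $M-zI$ to $M-z$. Logarithms are natural.

\section{Network Model and Preliminary Results}\label{sec:model}
We use the model of \cite{PZB}. A network on $n$ nodes evolves according to
\[
x(t+1)=Ax(t)+Bu(t),
\]
where $A\in\R^{n\times n}$, and the columns of $B$ are the canonical vectors indexed by the set $\mc K$ of control nodes. The network is \emph{undirected} if $A=A^\tp$; for \emph{directed} networks $A$ is arbitrary. The Gramian and the worst-case energy at horizon $T$ are
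\[
\mc W_T:=\sum_{t=0}^{T-1}A^tBB^\tp(A^\tp)^t,\qquad
E_T:=1/\lambda_{\min}(\mc W_T)\in(0,\infty].
\]
Thus $E_T$ is the least energy that suffices to reach every unit-norm state from the origin in $T$ steps.

The \emph{margin} of a pair $(A,B)$ is
\begin{equation}\label{eq:margin}
\min\{\|(A^\tp-z)x\| : z\in\C,\ x\in\C^n,\ \|x\|=1,\ B^\tp x=0\},
\end{equation}
and it is $\infty$ if all nodes are control nodes. This is the distance to uncontrollability when only $A$ is perturbed. By the Hautus test, the margin is positive if and only if the pair is controllable. If $A$ is symmetric, then it suffices to take $z$ real.

Let the nodes be partitioned into clusters, and write $A=D+S$. Here $D$ is block diagonal and contains the cluster matrices, while the \emph{coupling} $S$ has zero diagonal blocks. Let $Q:=I-BB^\tp$ be the projection onto the unactuated nodes. We say that the network is a \emph{$(\delta,\kappa)$-network} if every isolated cluster, with its own control nodes, has margin at least $\delta$, and
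\[
\|QS\|\le\kappa .
\]
All boundary nodes are control nodes precisely when $QS=0$, so the decoupled law of \cite{PZB} belongs to the case $\kappa=0$.

The next two examples show that the margin can be exponentially larger than the smallest eigenvalue of the Gramian. We use both in later constructions.

\begin{example}{\bf\emph{(Path with equally spaced eigenvalues)}}\label{ex:path}
Let $\eta>0$, let $k\ge0$ be an integer, and let $\Lambda$ be diagonal with entries $\lambda_j=\eta(2j-k)$, $j=0,\dots,k$. Let $\mathbf 1$ be the vector of ones. In the basis obtained by orthonormalizing $\mathbf 1,\Lambda\mathbf 1,\dots,\Lambda^k\mathbf 1$, the matrix $\Lambda$ becomes a symmetric tridiagonal matrix $J_{k,\eta}$, the Jacobi matrix of the discrete Chebyshev polynomials. This is a path of $k+1$ nodes with norm $k\eta$, and we control its first node. In the eigenbasis the pair is $(\Lambda,\mathbf 1/\sqrt{k+1})$.

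The margin is at least $\eta$. Indeed, if $\sum_jx_j=0$ and $z\in\R$, then $\phi(r)=\sum_jx_je^{\ii(\lambda_j-z)r}$ vanishes at $0$ and at $\pi/\eta$. Wirtinger's inequality gives $\int|\phi'|^2\ge\eta^2\int|\phi|^2$ on $[0,\pi/\eta]$. The exponentials are orthogonal on this interval, so $\sum_j(\lambda_j-z)^2|x_j|^2\ge\eta^2\|x\|^2$.

Now let $k=2p$ and $k\eta<1$. Define $b(w)=\prod_j(w-\lambda_j)/(1-\lambda_jw)$ and $x_j=1/b'(\lambda_j)$. By the residue theorem,
\[
\sum_jx_j\lambda_j^t=\frac1{2\pi\ii}\oint_{|w|=1}\frac{w^t}{b(w)}\,dw,\qquad t\ge0 .
\]
These numbers are Fourier coefficients of a function of modulus one, so $x^\tp\mc W_Tx\le1$. Moreover $\|x\|\ge1/|b'(0)|=((2\eta)^pp!)^{-2}$. Hence, for all $T$,
\begin{equation}\label{eq:path}
E_T\ge(u^p/p!)^4,\qquad u=1/(2\eta).
\end{equation}
\fin
\end{example}

\begin{example}{\bf\emph{(Directed line with square-root weights)}}\label{ex:line}
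Index $p+1$ nodes by $0,\dots,p$, and let $L$ be the truncated lowering operator, $Le_0=0$ and $Le_j=\sqrt j\,e_{j-1}$. Then $\|L\|=\sqrt p$ and
\begin{equation}\label{eq:ccr}
(LL^\tp-L^\tp L)x=x\quad\text{whenever }x_p=0 .
\end{equation}
Consider the network $\eta L$ with control node $p$. If $x_p=0$, then \eqref{eq:ccr} gives
\[
\|(\eta L^\tp-z)x\|^2=\|(\eta L-\bar z)x\|^2+\eta^2\|x\|^2,
\]
so the margin is at least $\eta$. Since $e_0^\tp\mc W_Te_0\le\eta^{2p}p!$, for all $T$ we have
\begin{equation}\label{eq:line}
E_T\ge u^p/p!,\qquad u=1/\eta^2.
\end{equation}
\fin
\end{example}

A coupling has zero diagonal blocks, but the following device lets it imitate any perturbation.

\begin{lemma}{\bf\emph{(Doubling)}}\label{lem:double}
Let $(D,B)$ be a collection of isolated clusters, and let $H$ be a real symmetric matrix of the same size as $D$. The \emph{doubled network}
\[
\left(\begin{bmatrix}D&H\\H&D\end{bmatrix},\begin{bmatrix}B&0\\0&B\end{bmatrix}\right)
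\]
consists of two copies of each cluster with a symmetric coupling of norm $\|H\|$. At every horizon, its energy is at least that of $(D-H,B)$.
\end{lemma}
\begin{proof}
The transpose of the doubled matrix maps $(x,-x)$ to $(y,-y)$, where $y=(D-H)^\tp x$. Hence the quadratic form of its Gramian at $(x,-x)/\sqrt2$ equals that of the Gramian of $(D-H,B)$ at $x$.
\end{proof}

\section{Coupling Strength and Control Energy}\label{sec:energy}
We first locate the threshold, and then bound the energy below it from both sides.

\begin{theorem}{\bf\emph{(Critical coupling strength)}}\label{thm:threshold}
Every $(\delta,\kappa)$-network with $\kappa<\delta$ is controllable. Conversely, for every cluster with finite margin $\delta$, there is an uncontrollable network made of four copies of the cluster and a symmetric coupling of norm $\delta$.
\end{theorem}
\begin{proof}
If $B^\tp x=0$, then $S^\tp x=(QS)^\tp x$, and so $\|(A^\tp-z)x\|\ge(\delta-\kappa)\|x\|$. This proves the first statement.

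Let $(A_0,B_0)$ be a cluster, let $z,x$ attain its margin, and let $v=(A_0^\tp-z)x$. Optimality of $z$ gives $v\perp x$. The Hermitian matrix $vx^*+xv^*=H_1+\ii H_2$, with $H_1,H_2$ real, therefore has norm $\delta$ and maps $x$ to $v$. The real symmetric matrix
\[
H=\begin{bmatrix}H_1&-H_2\\H_2&H_1\end{bmatrix}
\]
has the same norm and maps $(x,-\ii x)$ to $(v,-\ii v)$. With $D=\operatorname{diag}(A_0,A_0)$, the vector $(x,-\ii x)$ is an eigenvector of $(D-H)^\tp$ that vanishes at the control nodes. Lemma \ref{lem:double} concludes the proof.
\end{proof}

In the rest of this section we assume
\begin{equation}\label{eq:standing}
0\le\kappa<\delta\le1,\qquad \eta:=\sqrt{\delta^2-\kappa^2},\qquad a\ge1 .
\end{equation}
Both upper bounds rest on the following lemma, which explains the role of $\eta$.

\begin{lemma}{\bf\emph{(Averaged Hautus test)}}\label{lem:average}
Consider a $(\delta,\kappa)$-network with $\|A\|\le a$. Let $\nu$ be a measure on $\C$, and let $F(z)$ and $zF(z)$ belong to $L^2(\nu;\C^n)$. If
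\[
\|(A^\tp-z)F\|_\nu=\sigma\|F\|_\nu\quad\text{and}\quad
\operatorname{Re}\langle(A^\tp-z)F,S^\tp F\rangle_\nu=0,
\]
then
\[
\|B^\tp F\|_\nu\ge\frac{\eta^2-\sigma^2}{16a^2}\,\|F\|_\nu .
\]
\end{lemma}
\begin{proof}
Notice that $\|D\|\le a$ and $\|S\|\le2a$. Let $x\in\C^n$ and $y=\|B^\tp x\|\le\|x\|$, and write $x=Qx+BB^\tp x$. For $|z|\le2a$,
\[
\|(D^\tp-z)x\|\ge\delta\|Qx\|-3ay\ge\delta\|x\|-4ay .
\]
The last lower bound also holds for $|z|>2a$, because then $\|(D^\tp-z)x\|\ge a\|x\|$. Using $\alpha^2\ge2\alpha\gamma-\gamma^2$ with $\gamma=\delta\|x\|$, we obtain
\[
\|(D^\tp-z)x\|^2\ge\delta^2\|x\|^2-8a^2\|x\|y .
\]
Also $\|S^\tp x\|\le\kappa\|x\|+2ay$, so $\|S^\tp x\|^2\le\kappa^2\|x\|^2+8a^2\|x\|y$. Since $D=A-S$, it follows that
\begin{align*}
\|(A^\tp-z)x\|^2-2\operatorname{Re}\langle(A^\tp-z)x,S^\tp x\rangle
&=\|(D^\tp-z)x\|^2-\|S^\tp x\|^2\\
&\ge\eta^2\|x\|^2-16a^2\|x\|\,\|B^\tp x\| .
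\end{align*}
Set $x=F(z)$, integrate with respect to $\nu$, and apply the Cauchy--Schwarz inequality to the last term.
\end{proof}

\begin{theorem}{\bf\emph{(Energy of undirected clustered networks)}}\label{thm:undirected}
Assume \eqref{eq:standing}. For every undirected $(\delta,\kappa)$-network with $\|A\|\le a$ and every $T\ge51a/\eta^2$,
\[
E_T\le2^{16}e^4\,a^4\eta^{-6}\exp(2/\eta).
\]
\end{theorem}
\begin{proof}
Let $\tau=1+1/\eta$, $\ell=\pi\tau/2$, and $\beta=\eta^3/(32a^2)$. Notice that $2\le\tau\le2/\eta$. We start by showing that for every $y\in\R^n$
\begin{equation}\label{eq:exit}
\max_{|r|\le\ell}\|B^\tp e^{\ii rA}y\|\ge\beta\|y\| .
\end{equation}
Let $\chi(r)=\cos(r/\tau)$ on $[-\ell,\ell]$, and $\chi=0$ elsewhere. Let $y(r)=e^{\ii rA}y$, so that $\|y(r)\|=\|y\|$. Take for $\nu$ the Lebesgue measure on $\R$, and define
\[
F(z)=\frac1{\sqrt{2\pi}}\int\chi(r)y(r)e^{-\ii rz}\,dr .
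\]
Since $\chi(\pm\ell)=0$, integration by parts shows that $(A-z)F$ is the Fourier transform of $\ii\chi'(r)y(r)$. By Plancherel's theorem, $\|(A-z)F\|_\nu=\tau^{-1}\|F\|_\nu$. For the same reason, $\langle(A-z)F,SF\rangle_\nu$ equals $\pm\ii\int\chi'\chi\;y(r)^*Sy(r)\,dr$, which is purely imaginary because $S$ is symmetric. Moreover
\[
\eta^2-\tau^{-2}=\eta^3\frac{2+\eta}{(1+\eta)^2}\ge\frac{\eta^3}2 .
\]
Lemma \ref{lem:average} and Plancherel's theorem now give $\int\chi^2\|B^\tp y(r)\|^2dr\ge\beta^2\|y\|^2\int\chi^2dr$, and \eqref{eq:exit} follows.

We next pass to discrete time. In the Appendix we construct a real polynomial $h$ of degree at most $9\tau^2$ such that
\begin{equation}\label{eq:h}
h\ge1\ \text{on }\R,\qquad e^{\ell|\sin\theta|}\,|h(e^{\ii\theta})|\le2e^{\tau+1}\ \text{for all }\theta\in\R .
\end{equation}
Fix a unit vector $x\in\R^n$, and let $y=h(A)x$. Since $A$ is symmetric, $\|y\|\ge1$. Choose $r$ attaining the maximum in \eqref{eq:exit}, and let $f$ be the Taylor polynomial of $w\mapsto e^{\ii rw}$ of degree $d=\lceil13a/\eta\rceil$. For $|w|\le a$,
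\[
|f(w)-e^{\ii rw}|\le\sum_{t>d}\frac{(a\ell)^t}{t!}\le e^{ea\ell-d}\le e^{-4.4a/\eta}\le\frac\beta2 ,
\]
where we used $\ell\le\pi/\eta$, and $64v^3\le e^{4.4v}$ for $v=a/\eta\ge1$. Consequently the polynomial $g=fh=\sum_tg_tw^t$ satisfies
\[
\|B^\tp g(A)x\|=\|B^\tp f(A)y\|\ge\beta\|y\|/2\ge\beta/2 .
\]
On the unit circle $|f(e^{\ii\theta})|\le2e^{\ell|\sin\theta|}$, so $|g|\le4e^{\tau+1}$ there by \eqref{eq:h}. The degree of $g$ is at most $9\tau^2+d\le50a/\eta^2\le T-1$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\frac{\beta^2}4\le\Big(\sum_t|g_t|^2\Big)\sum_{t<T}\|B^\tp A^tx\|^2\le16e^{2\tau+2}\,x^\tp\mc W_Tx .
\]
Substituting the values of $\beta$ and $\tau$ gives the statement.
\end{proof}

The polynomial $h$ is responsible for the optimal constant: with $h=1$ the same proof gives the exponent $\pi/\eta$. Without symmetry the flow $e^{\ii rA}$ is not unitary, and we average over the whole complex plane instead.

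\begin{theorem}{\bf\emph{(Energy of directed clustered networks)}}\label{thm:directed}
Assume \eqref{eq:standing}. For every $(\delta,\kappa)$-network with $\|A\|\le a$ and every $T\ge17a^2/\eta^2$,
\[
E_T\le2^{11}e\,a^4\eta^{-8}\exp(1/\eta^2).
\]
\end{theorem}
\begin{proof}
Let $s=1+\eta^{-2}$, and let $\nu$ have density $(s/\pi)e^{-s|z|^2}$ on $\C$. Then $\int z^j\bar z^l\,d\nu$ equals $j!/s^j$ if $j=l$, and zero otherwise. Fix a unit vector $x\in\R^n$, and define
\[
x_t=(A^\tp)^tx,\qquad w_t=\frac{s^t}{t!}\|x_t\|^2,\qquad F(z)=\sum_{t\ge0}\frac{(s\bar z)^t}{t!}x_t .
\]
Termwise integration is justified by $\|x_t\|\le a^t$. It gives $\|F\|_\nu^2=\sum_tw_t\ge1$ and, for every constant real matrix $G$,
\[
\langle zF,GF\rangle_\nu=\sum_t\frac{s^t}{t!}x_{t+1}^\tp Gx_t=\langle A^\tp F,GF\rangle_\nu .
\]
Thus $(A^\tp-z)F$ is orthogonal both to $S^\tp F$ and to $A^\tp F$. From the second orthogonality,
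\[
\|(A^\tp-z)F\|_\nu^2=\|zF\|_\nu^2-\|A^\tp F\|_\nu^2
=\sum_t\frac{t+1}sw_t-\sum_t\frac tsw_t=\frac1s\|F\|_\nu^2 .
\]
Since $\eta^2-1/s\ge\eta^4/2$, Lemma \ref{lem:average} yields
\begin{equation}\label{eq:poisson}
\sum_{t\ge0}\frac{s^t}{t!}\|B^\tp x_t\|^2\ge\beta^2\|F\|_\nu^2,\qquad\beta=\frac{\eta^4}{32a^2}.
\end{equation}

Let $v=a^2/\eta^2\ge1$. We have $w_{t+1}\le2vw_t/(t+1)\le w_t/2$ for $t\ge\lfloor4v\rfloor$. As $T\ge17v$, the terms of \eqref{eq:poisson} with $t\ge T$ add up to at most
\[
\sum_{t\ge T}w_t\le2^{1-13v}\|F\|_\nu^2\le2^{-11}v^{-4}\|F\|_\nu^2\le\tfrac12\beta^2\|F\|_\nu^2 .
\]
In the remaining terms $s^t/t!\le e^s$, and so $e^s\,x^\tp\mc W_Tx\ge\beta^2/2$.
\end{proof}

We now show that neither exponent can be lowered, for any ratio $\kappa/\delta<1$.

\begin{theorem}{\bf\emph{(Tightness of the energy bounds)}}\label{thm:tight}
Assume \eqref{eq:standing}. There exist an undirected and a directed $(\delta,\kappa)$-network, each with two clusters and $\|A\|\le3$, such that for all $T$, respectively,
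\[
E_T\ge4e^{-8}\eta^2\exp(2/\eta)\qquad\text{and}\qquad E_T\ge e^{-2}\eta\exp(1/\eta^2).
\]
If $\delta\le1/4$, then one can have $\|A\|<1$, at the cost of replacing the two exponents by $2(1-2\kappa)/\eta$ and $(1-2\kappa)^2/\eta^2$.
\end{theorem}
\begin{proof}
Let $J$ be the matrix $J_{2p,\eta}$ of Example \ref{ex:path}, or the matrix $\eta L$ of Example \ref{ex:line}, with its control node. Attach a new control node to each node of $J$ by an undirected edge of weight $\kappa$. The resulting cluster is
\[
D=\begin{bmatrix}J&0\\0&0\end{bmatrix}+H,\qquad H=\begin{bmatrix}0&\kappa I\\\kappa I&0\end{bmatrix}.
\]
A vector that vanishes at the control nodes has the form $(x,0)$, with $x$ vanishing at the control node of $J$. For such a vector,
\[
\|(D^\tp-z)(x,0)\|^2=\|(J^\tp-z)x\|^2+\kappa^2\|x\|^2\ge\delta^2\|x\|^2 .
\]
The doubled network is therefore a $(\delta,\kappa)$-network, of norm at most $\|J\|+2\kappa$. By Lemma \ref{lem:double} its energy is at least that of $J$.

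Let $u$ be as in \eqref{eq:path} or \eqref{eq:line}. For $1/2\le v\le u$ and $p=\lceil v\rceil-1$,
\[
u^p/p!\ge e^{v-2}/\sqrt u .
\]
This is immediate for $p=0$, and follows from $p!\le e\sqrt p\,(p/e)^p$ for $p\ge1$. The choice $v=u$ gives $\|J\|<1$ and the first statement. For the second, take $v=(1-2\kappa)u$ in the undirected case and $v=(1-2\kappa)^2u$ in the directed case, so that $\|J\|<1-2\kappa$.
\end{proof}

Taking $a=3$ in the upper bounds, we obtain the main result of the paper.

\begin{corollary}{\bf\emph{(Worst-case price of uncancelled coupling)}}\label{cor:law}
Let $0\le\kappa<\delta\le1$ and $T\ge153/\eta^2$. Over all $(\delta,\kappa)$-networks of any size with $\|A\|\le3$,
\begin{align*}
\sup_{\textup{undirected}}\log E_T&=\frac2{\sqrt{\delta^2-\kappa^2}}+O\Big(\log\frac2\eta\Big),\\
\sup_{\textup{directed}}\log E_T&=\frac1{\delta^2-\kappa^2}+O\Big(\log\frac2\eta\Big),
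\end{align*}
where the implied constants are absolute.
\end{corollary}

\begin{remark}{\bf\emph{(The margin of the whole network is not enough)}}
A $(\delta,\kappa)$-network, viewed as a single cluster, has margin at least $\delta-\kappa$. Equality occurs when the coupling in Theorem \ref{thm:threshold} is multiplied by $\kappa/\delta$. By Corollary \ref{cor:law} with zero coupling, the best exponents that follow from this margin alone are $2/(\delta-\kappa)$ and $1/(\delta-\kappa)^2$. The true exponents are smaller by the factors $\sqrt{(\delta+\kappa)/(\delta-\kappa)}$ and $(\delta+\kappa)/(\delta-\kappa)$, which diverge at the threshold. Hence no estimate of the Gramian in terms of the margin of the whole network implies our bounds.\fin
\end{remark}

\section{Control Nodes and Coupling Strength}\label{sec:nodes}
By Theorem \ref{thm:threshold}, a cluster that must tolerate strong coupling needs a large margin. We now compute how many control nodes this takes.

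\begin{theorem}{\bf\emph{(Largest margin of an undirected cluster)}}\label{thm:nodes}
Let $\mu>0$ and $1\le m_0<n_0$. Among undirected clusters with $n_0$ nodes, $m_0$ control nodes, and norm at most $\mu$, connected or not, the largest margin is exactly
\[
\frac{\mu}{\lceil n_0/m_0\rceil-1}.
\]
\end{theorem}
\begin{proof}
Let $k=\lceil n_0/m_0\rceil-1$, so that $km_0+1\le n_0$. Sort the eigenvalues increasingly. The $k$ differences $\lambda_{(j+1)m_0+1}-\lambda_{jm_0+1}$, $0\le j<k$, add up to at most $2\mu$. Hence some $m_0+1$ eigenvalues lie in an interval of length $2\mu/k$. The span of their eigenvectors contains a unit vector that vanishes at the control nodes. Taking for $z$ the midpoint of the interval shows that the margin is at most $\mu/k$.

For equality, split the nodes into $m_0$ nonempty groups of at most $k+1$ nodes. On each group place the path of Example \ref{ex:path} with parameter $\mu/k$.
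\end{proof}

Thus, if all networks of copies of such a cluster are to be controllable under every symmetric coupling of norm at most $\kappa$, then $m_0/n_0>\kappa/(\mu+\kappa)$. A fraction of this order also suffices, whereas the decoupled law may need every node. To assess the resulting energy, recall from \cite[Section III]{PZB} that every undirected network with $\|A\|\le\mu<1$ satisfies, for all $T$,
\begin{equation}\label{eq:pzb}
E_T\ge(1-\mu^2)\,\mu^{-2(\lceil n/|\mc K|\rceil-1)} .
\end{equation}

\begin{corollary}{\bf\emph{(Optimal order of the exponent without boundary control)}}
Let $k\ge1$. Couple any number of copies of the path $J_{k,1/(2k)}$, each with its single control node, by any symmetric coupling with $\|S\|\le3/(10k)$. Then $n/|\mc K|=k+1$, and for all $T\ge320k^2$,
\[
\tfrac9{25}\big(\tfrac54\big)^{2k}\le E_T\le Ck^6e^{5k},
\]
where $C$ is an absolute constant.
\end{corollary}
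\begin{proof}
We have $\|A\|\le4/5$, so the lower bound is \eqref{eq:pzb}. The upper bound is Theorem \ref{thm:undirected} with $a=1$, $\delta=1/(2k)$, $\kappa=3/(10k)$, and $\eta=2/(5k)$.
\end{proof}

By Theorems \ref{thm:threshold} and \ref{thm:nodes}, the order $1/k$ of the coupling is the largest possible. By \eqref{eq:pzb}, the controllability matrices of these clusters have smallest singular value $O(2^{-k})$. A direct perturbation of those matrices would therefore cover only exponentially weak couplings.

\section{Examples with Three-Node Clusters}\label{sec:three}
The clusters in Theorem \ref{thm:tight} grow as $\eta\to0$, and one may hope for a polynomial bound when their size is fixed. In this section we rule this out.

\subsection{Hiding a subspace from the control nodes}
\begin{lemma}{\bf\emph{(Almost invariant subspace)}}\label{lem:hide}
Let $(D,B)$ be a collection of isolated clusters with $\|D\|+\kappa\le1/2$. Let $\mc Y\subset\mc X\subseteq\ker B^\tp$ be real subspaces of dimensions $p$ and $p+1$, and assume that
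\[
\operatorname{dist}(D^\tp y,\mc X)\le\kappa\|y\|\quad\text{for all }y\in\mc Y .
\]
Then there is a symmetric $H$ with $\|H\|\le\kappa$ whose doubled network has norm at most $1/2$ and satisfies $E_T\ge3\cdot4^p$ for all $T$.
\end{lemma}
\begin{proof}
Let $\Pi_{\mc X}$ and $\Pi_{\mc Y}$ be the orthogonal projections onto the two subspaces. Define $R=(I-\Pi_{\mc X})D^\tp\Pi_{\mc Y}$ and $H=R+R^\tp$. Since $R$ maps $\mc X$ into $\mc X^\perp$ and vanishes on $\mc X^\perp$, we have $\|H\|=\|R\|\le\kappa$. The matrix $M=D^\tp-H$ satisfies $\|M\|\le1/2$, and $My=\Pi_{\mc X}D^\tp y\in\mc X$ for $y\in\mc Y$.

Let $c$ span the orthogonal complement of $\mc Y$ in $\mc X$. Some unit vector $x\in\mc X$ solves the $p$ equations $c^\tp M^tx=0$, $0\le t<p$. By induction $M^tx\in\mc X$ for $0\le t\le p$. Hence $\sum_t\|B^\tp M^tx\|^2\le\sum_{t>p}4^{-t}=4^{-p}/3$, and Lemma \ref{lem:double} applies.
\end{proof}

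\subsection{The two constructions}
We use the following undirected and directed paths, both controlled at their third node:
\[
P_\theta=\begin{bmatrix}\theta&\delta&0\\\delta&\theta&2\delta\\0&2\delta&\theta\end{bmatrix},\qquad
N_q=\delta\begin{bmatrix}0&(q(2-q))^{-1/2}&0\\0&0&(2/(2-q))^{1/2}\\0&0&0\end{bmatrix},
\]
where $|\theta|\le1/4$ and $1/2\le q\le1$.

\begin{theorem}{\bf\emph{(Exponential energy from three-node clusters)}}\label{thm:three}
Let $0\le\kappa<\delta\le1/16$, and assume that $\eta=\sqrt{\delta^2-\kappa^2}\le\delta/3$. There exist $(\delta,\kappa)$-networks with $\|A\|\le1/2$ such that, for all $T$,
\begin{enumerate}
\item[(i)] the network is undirected, its clusters have the form $P_\theta$, and $E_T\ge\frac34\exp\big(1/(16\eta)\big)$;
\item[(ii)] the network is directed, its clusters have the form $N_q$, and $E_T\ge\frac3{16}\exp\big(\delta^2/(5\eta^2)\big)$.
\end{enumerate}
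\end{theorem}
\begin{proof}
(i) For $x=(\alpha,\gamma,0)$ and real $z$,
\[
\|(P_0-z)x\|^2=\delta^2\|x\|^2+|z\alpha-2\delta\gamma|^2+z^2|\gamma|^2 .
\]
Hence every $P_\theta=P_0+\theta I$ has margin $\delta$. Let $p=\lfloor1/(21\eta)\rfloor\ge1$ and $\varepsilon=\eta^2/\delta$. With $L$ as in Example \ref{ex:line}, define
\[
\Theta=\frac{L+L^\tp}{8\sqrt p},\qquad G=8\sqrt p\,\varepsilon L,\qquad
D=\begin{bmatrix}\Theta&\delta I&0\\\delta I&\Theta&2\delta I\\0&2\delta I&\Theta\end{bmatrix},
\]
and let the third block consist of control nodes. We have $\|\Theta\|\le1/4$ and $\|G\|=8p\varepsilon$. Passing to an orthonormal eigenbasis of $\Theta$ in each block preserves $BB^\tp$, and turns $D$ into $p+1$ isolated clusters $P_\theta$. The hypotheses of Lemma \ref{lem:hide} are invariant under this change of basis, so we verify them in the present coordinates.

First, $\|D\|+\kappa\le1/4+(\sqrt5+1)\delta<1/2$. Next, let $Vf=(f,Gf,0)$, let $\mc X$ be the range of $V$, and let $\mc Y=\{Vf:f_p=0\}$. If $f_p=0$, then $(G\Theta-\Theta G)f=\varepsilon f$ by \eqref{eq:ccr}, and so
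\[
DVf-V\Theta f=\big(\delta Gf,\ (\delta-\varepsilon)f,\ 2\delta Gf\big).
\]
Since $\|f\|\le\|Vf\|$, the squared norm of this vector is at most $\|Vf\|^2$ times
\[
(\delta-\varepsilon)^2+320\,\delta^2p^2\varepsilon^2
=\delta^2-2\eta^2+\eta^2\Big(\frac{\eta^2}{\delta^2}+320p^2\eta^2\Big)\le\kappa^2,
\]
because $1/9+320/441<1$. Lemma \ref{lem:hide} gives $E_T\ge3\cdot4^p\ge\frac34\,4^{1/(21\eta)}$, which implies (i).

(ii) For a unit vector $x=(\alpha,\gamma,0)$ with $u=|\alpha|^2$,
\[
\min_z\|(N_q^\tp-z)x\|^2=\|N_q^\tp x\|^2-|x^*N_q^\tp x|^2
=\delta^2\,\frac{u^2+2q(1-u)}{q(2-q)}=\delta^2\Big(1+\frac{(u-q)^2}{q(2-q)}\Big).
\]
Hence every $N_q$ has margin $\delta$. Let $p+1=\lfloor\delta^2/(6\eta^2)\rfloor\ge1$. Let $D$ consist of the clusters $N_{q_j}$, $j=0,\dots,p+1$, where $q_j\in[1/2,1]$ is defined by
\[
\frac1{2-q_j}=1-\frac j{3(p+1)} .
\]
Then $\|D\|+\kappa\le(\sqrt2+1)\delta<1/2$. Write $e^{(j)}_l$ for the canonical vector of node $l$ in cluster $j$, and define the orthonormal vectors
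\[
x_j=\sqrt{1-q_j}\;e_2^{(j)}+\sqrt{q_j}\;e_1^{(j+1)},\qquad j=0,\dots,p .
\]
Let $\mc X$ be their span, and let $\mc Y$ be the span of those with $j<p$. For $j<p$, the vector $D^\tp x_j$ is a combination of $e_3^{(j)}$ and $e_2^{(j+1)}$, and the squared distance of $e_2^{(j+1)}$ from $\mc X$ is $q_{j+1}$. The component of $D^\tp x_j$ orthogonal to $\mc X$ therefore has squared norm
\[
\delta^2\Big(\frac{2(1-q_j)}{2-q_j}+\frac{q_j}{2-q_{j+1}}\Big)
=\delta^2\Big(1-\frac{q_j}{3(p+1)}\Big)\le\delta^2-\eta^2=\kappa^2 .
\]
This component lies in the span of $e_3^{(j)}$, $e_2^{(j+1)}$, and $e_1^{(j+2)}$, so the components for different $j$ are orthogonal. Lemma \ref{lem:hide} applies and gives $E_T\ge3\cdot4^p\ge\frac3{16}\,4^{\delta^2/(6\eta^2)}$, which implies (ii).
\end{proof}

For fixed $\delta$, the clusters in Theorem \ref{thm:three} range over a compact set of stable, controllable pairs. Their energies at horizons $T\ge3$ and their gains are thus bounded uniformly in $\kappa$. Nevertheless, as $\kappa\to\delta$ and for horizons as in Corollary \ref{cor:law}, $\log E_T$ is of order $(\delta-\kappa)^{-1/2}$ in case (i) and $(\delta-\kappa)^{-1}$ in case (ii).

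\begin{remark}{\bf\emph{(Three nodes are necessary)}}
Assume \eqref{eq:standing}, and consider a $(\delta,\kappa)$-network with $\|A\|\le a$ in which each cluster has at most one unactuated node. This covers all controllable clusters with at most two nodes. The margin of a cluster with one unactuated node is the norm of the weights from its control nodes to that node. Hence $\|B^\tp A^\tp Qx\|\ge(\delta-\kappa)\|Qx\|$, and so
\[
(\delta-\kappa)\|x\|\le\|B^\tp A^\tp x\|+2a\|B^\tp x\| .
\]
It follows that $E_2\le5a^2/(\delta-\kappa)^2$, and the blow-up is only polynomial.\fin
\end{remark}

\section{Conclusion}
We have determined how far the control of clustered networks extends beyond the case of actuated boundaries. Among networks of bounded norm, the energy remains independent of the network size precisely as long as the uncancelled coupling stays below the margin of the clusters. Its worst-case value is governed by $\sqrt{\delta^2-\kappa^2}$, with different laws for undirected and directed networks, and three-node clusters realize both orders of growth.

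We leave open (i) the best constants in the exponents when the cluster size is bounded, (ii) the rate of blow-up for copies of one fixed cluster, and (iii) the design of a distributed law that attains our bounds with little communication.

\section*{APPENDIX}
We construct the polynomial $h$ in \eqref{eq:h}. Recall that $\tau\ge2$ and $\ell=\pi\tau/2$. Let $m=\lfloor\tau\rfloor$, and define the entire function
\[
\psi(w)=\exp\Big(2\tau\sum_{j=1}^m\frac{w^{2j}}{4j^2-1}\Big)=\sum_{t\ge0}\psi_tw^t .
\]
We use the Fourier series of $|\sin\theta|$ and a telescoping sum:
\[
\ell|\sin\theta|=\tau-2\tau\sum_{j\ge1}\frac{\cos2j\theta}{4j^2-1},\qquad
\sum_{j>m}\frac1{4j^2-1}=\frac1{2(2m+1)} .
\]
Together they give
\[
\ell|\sin\theta|+\log|\psi(e^{\ii\theta})|
=\tau-2\tau\sum_{j>m}\frac{\cos2j\theta}{4j^2-1}\le\tau+\frac\tau{2m+1}\le\tau+1 .
\]

Let $h(w)=\sum_{t\le9\tau^2}\psi_tw^t$. The coefficients $\psi_t$ are nonnegative, they vanish for odd $t$, and $\psi_0=1$. Hence $h\ge1$ on $\R$. With $\rho=e^{1/(2\tau)}$ we have $\rho^{2m}\le e$, and so $\psi(\rho)\le e^{e\tau}$. On the unit circle,
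\[
|\psi-h|\le\sum_{t>9\tau^2}\psi_t\le\rho^{-9\tau^2}\psi(\rho)\le e^{(e-9/2)\tau}\le e^{-\ell}.
\]
Therefore $e^{\ell|\sin\theta|}|h(e^{\ii\theta})|\le e^{\tau+1}+1\le2e^{\tau+1}$, as required.

\end{document}
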